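# A Seed Is a Logit Bias: Black-Box Inference of LLM Hidden Dimension from Reproducible Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Ellis et al. (2026) estimate the hidden dimension $d$ of an LLM through an API that has no logit bias and reports only the log-probability of the token it samples. Their attack waits until independent samples from $D\ge d$ prompts happen to share a *common set* of tokens. For a vocabulary of size $V$, their budget is $O(VD\ln D)$ calls. We ask what changes when the caller can fix the random seed. We show that a seed does the work of a logit bias, even if the generator behind it is secret and ideal. Our attack, Lockstep, builds the common set in $O(dD)$ calls on flat prompts, with no dependence on $V$. We bound its cost for arbitrary next-token distributions and prove a matching lower bound for all adaptive attacks. Lockstep can also work without log-probabilities. If the prompts order a constant fraction of token pairs stably, the temperatures at which the seeded output changes form a matrix of rank $d$, and $O(d^2\log(d/\varepsilon))$ text-only calls recover $d$ exactly, where $\varepsilon$ measures conditioning. Keying the sampling noise to the whole request removes both advantages and preserves reproducibility.

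## 1 Introduction

Does an LLM provider give anything away by making its sampling reproducible? Serving stacks such as vLLM accept a seed with each request, and recent proposals for verifying inference depend on this feature (Karvonen et al., 2025). A seed appears harmless, since it adds no field to the response and does not change the distribution of any single answer.

The first attacks on the hidden dimension used a logit bias to choose which logits to read (Carlini et al., 2024; Finlayson et al., 2024). Without that control, the attacker reads only the tokens that the sampler happens to produce. The NightVision attack of Ellis et al. (2026) therefore samples each prompt until the same tokens have appeared under all prompts, which requires covering most of the vocabulary several times per prompt.

That analysis treats samples from different prompts as independent. Under a shared seed they are not. Gumbel-max sampling adds a random vector to the logits, and fixing the seed fixes this vector. The attacker cannot see or choose the vector, but can test it and reuse it. We show that this is enough.

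**Contributions.** We make three contributions.

*(1) Algorithmic:* Lockstep builds a common set with no vocabulary factor (Theorem 1). For inverse-CDF sampling, a variant makes the vocabulary cost additive (Theorem 2). A text-only version recovers $d$ from the seed and temperature controls alone (Theorem 3).

*(2) Theoretical:* We determine the worst-case cost of a seeded common set up to an absolute constant. Each token costs $\Theta(D(1+\ln\Lambda)/\alpha)$ calls, where $\alpha$ and $\Lambda$ are the total masses of the pointwise minimum and maximum of the prompts' distributions (Theorems 1 and 4). At a fixed temperature, telling dimension $d$ from $d+1$ requires $(d+1)^2$ calls, which Lockstep attains to first order on nearly uniform prompts (Theorem 5).

*(3) Defensive:* A change to how the noise is derived provably removes these gains (Proposition 6).

## 2 Technical Preliminaries

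**Hidden dimension.** Prompt $q\in[D]$ has final hidden state $h_q\in\mathbb R^d$, and token $i\in[V]$ has output embedding $w_i\in\mathbb R^d$. The logits are $z_q(i)=\langle h_q,w_i\rangle$. At temperature $\tau$ the next-token distribution is $p_{q,\tau}=\operatorname{softmax}(z_q/\tau)$. When $\tau$ is fixed we write $p_q$, and $y_q=\ln p_q$.

A model is in *general position* if the $h_q$ span $\mathbb R^d$ and any $d+1$ of the $w_i$ are affinely independent. Following Ellis et al., a distribution is *$t$-flat* over a set $\mathcal V'$ of $V'$ tokens if it gives each of them probability at least $t$. The *common set* consists of the tokens decoded at least once under every prompt.

**Threat model.** A call specifies a prompt, a temperature and a seed $s$, and returns one token. The *single-logprob* API also returns that token's log-probability. This is the API of Ellis et al. with a seed added. The *text-only* API returns nothing but the token.

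Unless stated otherwise, the server uses Gumbel-max sampling, as vLLM does (Karvonen et al., 2025, Algorithm 1). It returns

$$
\arg\max_i\,\{z_q(i)+\tau g_{s,i}\}=\arg\min_i\frac{E_{s,i}}{p_{q,\tau}(i)},\qquad g_{s,i}=-\ln E_{s,i}.\tag{1}
$$

The $E_{s,i}$ are independent standard exponentials that the attacker never sees. In particular, our attacks use no weakness of the generator. We assume exact arithmetic and an unlimited supply of seeds.

**Overlap of prompts.** At a fixed temperature, define the *envelope* and the *shared mass* by

$$
\Lambda=\sum_i\max_q p_q(i)\in[1,D],\qquad \alpha=\sum_i\min_q p_q(i).
$$

Let $\alpha_m$ be the second sum with its $m-1$ largest terms deleted. The shared mass is the Doeblin coefficient, and $\ln\Lambda$ is the maximal leakage from prompt to token (Issa et al., 2020).

## 3 Related Work

Carlini et al. (2024) and Finlayson et al. (2024) obtain $d$ as the rank of a logit matrix, and we use the same final step. Morris et al. (2023) and Carlini et al. (2024, Appendix F) read logits from text by bisecting on the bias. Our temperature search adapts their idea. The recent token-only attacks of Chen and Gong (2026) and Ma et al. (2026) still require a logit bias. Finlayson et al. (2026) replace logits with ranked token lists, which our APIs do not return.

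The closest work is Ellis et al. (2026), who introduced the common set. We know of no earlier work that uses the seed for architectural inference. Table 1 compares the attacks, and Appendix A credits the probabilistic tools.

**Table 1.** Access and cost of recovering $d$, for bounded logits, $D=O(d)$ and $V\gg d$. The last row also varies the temperature and assumes stably ordered pairs (Section 4.2).

| Work | Logit bias | Logprob | Seed | Calls |
|---|:-:|:-:|:-:|---|
| Carlini et al., restricted to $O(d)$ tokens | ✓ | ✓ | | $O(d^2)$ |
| Bias bisection (Morris et al.), likewise | ✓ | | | $O(d^2\log(d/\varepsilon))$ |
| Ellis et al. | | ✓ | | $O(Vd\log d)$ |
| **Lockstep (common set)** | | ✓ | ✓ | $O(d^2)$ |
| **Lockstep (text only)** | | | ✓ | $O(d^2\log(d/\varepsilon))$ |

## 4 Lockstep: Algorithm and Analysis

Both versions of Lockstep search for seeds on which all prompts behave alike. Each such seed supplies one complete column of a low-rank matrix.

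### 4.1 The Seeded Common-Set Attack

**(1) Output collection.** A *trial* takes a fresh seed and a uniformly random order of the prompts. It queries the prompts in that order with that seed, and stops as soon as two answers differ. If all $D$ answers agree, their token is collected. Repeat until $m$ distinct tokens $c_1,\dots,c_m$ are collected.

**(2) Matrix construction.** Form the $D\times(m-1)$ matrix with entries

$$
y_q(c_\ell)-y_q(c_1)=\langle h_q,w_{c_\ell}-w_{c_1}\rangle/\tau .
$$

**(3) Rank estimation.** In general position this matrix has rank $\min(m-1,d)$. The rank first fails to grow at $m=d+2$, at which point the attacker stops and reports it.

#### 4.1.1 Theoretical Analysis: Sample Complexity

**Theorem 1 (Cost of a seeded common set).** *For any next-token distributions $p_1,\dots,p_D$, the expected number of calls that Lockstep uses to collect $m$ common tokens is at most*

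$$
\frac{m}{\alpha_m}\,\bigl(D(1+\ln\Lambda)+\Lambda-1\bigr)\;\le\;\frac{mD(2+\ln D)}{\alpha_m}.
$$

(Proof in Appendix B.1.)

Unanimous seeds can be as rare as $\alpha/\Lambda$, yet the cost is only logarithmic in $\Lambda$. The reason is that a large envelope also forces unsuccessful trials to end early.

Suppose the prompts are $t$-flat over $V'\ge2m$ tokens, as in the analysis of Ellis et al. Then $\alpha_m\ge tV'/2$, so Lockstep uses

$$
O\!\left(\frac m{V'}\cdot\frac{D\ln D}{t}\right)
$$

calls. This is their $O(t^{-1}D\ln D)$ budget multiplied by $m/V'$. If the scaled logits $z_q(i)/\tau$ are bounded by a constant and $V\ge 2m$, then $\Lambda$ and $1/\alpha_m$ are bounded and the cost is $O(mD)$.

#### 4.1.2 Inverse-CDF Sampling

The other standard sampler divides $(0,1]$ into intervals $I_{q,i}$ of lengths $p_q(i)$. It returns the token whose interval contains a secret uniform variable $U_s$. Suppose the intervals follow a fixed, known token order. A call then shows whether $U_s$ lies left of, inside, or right of $I_{q,i}$, and these comparisons let the attacker match seeds to the entries it wants.

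**Theorem 2 (Reading chosen entries).** *Under inverse-CDF sampling, let the attacker name any $n$ pairs $(q,i)$ with $p_q(i)\ge t$. With probability at least $1-\delta$, it can read all $n$ log-probabilities in*

$$
O\bigl(n\log(2n/\delta)+t^{-1}\log^3(2n/\delta)\bigr)
$$

*calls.*

(Algorithm and proof in Appendix B.2.) For $t=\Omega(1/V)$ and $n=D(d+2)$, this recovers $d$ in $\tilde O(dD+V)$ calls.

### 4.2 The Text-Only Attack

We return to Gumbel-max sampling. For a fixed seed, every score in (1) is an affine function of $\tau$. Write $\Delta_q(i,j)=z_q(j)-z_q(i)$. The scores of $i$ and $j$ cross at the *flip temperature*

$$
T_q=\frac{\Delta_q(i,j)}{g_{s,i}-g_{s,j}}.\tag{2}
$$

The denominator is unknown, but it is the same for every prompt, and rescaling a column does not change a rank. Fix two allowed temperatures $0<\tau_-<\tau_+$, such as $1$ and $2$.

**(1) Output collection.** Run a trial as before, querying each prompt at both temperatures and stopping at the first disagreement between prompts. Continue with the seed if all prompts decode one token $i$ at $\tau_+$ and another token $j$ at $\tau_-$, and neither token belongs to an earlier column.

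**(2) Matrix construction.** For each prompt, bisect $[\tau_-,\tau_+]$ for $b$ steps, keeping $j$ at the lower end and $i$ at the upper end. Discard the seed if a third token appears. Otherwise the final midpoints form a column of $\hat{\mathbf T}$. Collect $m$ columns.

**(3) Spectral estimation.** Report the number of singular values of $\hat{\mathbf T}$ above $\varepsilon\tau_-/2$.

#### 4.2.1 Theoretical Analysis: Sample Complexity

Let $\bar\Lambda\le2D$ be the envelope of the $2D$ distributions $p_{q,\tau_\pm}$. Define the *margin* of a pair, and the average margin over $\mathcal V'$, by

$$
\mu(i,j)=\left(\frac{\min_q\Delta_q(i,j)}{\tau_-}-\frac{\max_q\Delta_q(i,j)}{\tau_+}\right)_{\!+},
\qquad
\rho=\frac1{V'^2}\sum_{i,j\in\mathcal V'}\min\{1,\mu(i,j)\}.
$$

A margin is positive exactly when every prompt prefers $j$ to $i$, by gaps that vary by a factor below $\tau_+/\tau_-$. We call such a pair *stably ordered*.

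Let $B$ be the largest logit gap. The model is *$\varepsilon$-conditioned* if, for every choice of $m$ disjoint token pairs, the $D\times m$ matrix of their gaps has $d$th singular value at least $\varepsilon B$.

**Theorem 3 (Recovery from text alone).** *Suppose the model is $\varepsilon$-conditioned and all $p_{q,\tau_\pm}$ are $t$-flat over $\mathcal V'$, with $\rho V'\ge4m$. Set*

$$
b=\left\lceil\log_2\frac{\sqrt{mD}\,\tau_+}{\varepsilon\tau_-}\right\rceil .
$$

*Then the text-only attack returns $d$ with probability one, and its expected number of calls is at most*

$$
\frac{4mD\bar\Lambda\,(b+4+2\ln\bar\Lambda)}{\rho\,(tV')^2}.
$$

(Proof in Appendix B.3.) The attacker does not need to know $\mathcal V'$, $t$ or $\rho$.

**Interpretation of the bound.** Take $m=2D=O(d)$, with $\rho$ and $tV'$ bounded below. The cost is then $O(d^3\log(d/\varepsilon))$ in all cases, and $O(d^2\log(d/\varepsilon))$ when the envelope is bounded.

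For example, suppose each $z_q$ is within $\eta$ of one bounded vector $z$ in every coordinate. On the window $[1,2]$,

$$
\mu(i,j)\ge\tfrac12\bigl(z(j)-z(i)\bigr)-3\eta .
$$

The quadratic bound therefore holds whenever a constant fraction of token pairs differ under $z$ by at least $1+6\eta$. So the seeded attacker should look for prompts that resemble one another.

Conditioning costs little. After any inverse-polynomial Gaussian perturbation of the embeddings, $\log(1/\varepsilon)=O(\log V)$ with high probability, provided the hidden states are polynomially conditioned (Lemma 4).

If the API also has a min-$p$ filter, stable ordering is unnecessary. A decoded token $i$ remains decoded exactly while the threshold is at most $p_q(i)/\max_jp_q(j)$. Bisecting the threshold reads $y_q(i)$ up to a row constant, which is all that Section 4.1 uses.

## 5 Results

### 5.1 Comparison with Independent Sampling

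**The seed lowers the guaranteed budget about 200-fold at a realistic size.** Take the dimensions of Llama-3.1-8B, $V=128{,}256$ and $d=4{,}096$, with $D=d+1$ uniform prompts. Theorem 1 of Ellis et al. prescribes about $3.7\times10^9$ calls at 95% confidence. Our Theorem 1 gives about $1.7\times10^7$ in expectation. Both figures evaluate bounds in the uniform idealization; they are not measurements.

### 5.2 Optimality

**No attack builds a common set faster by more than a constant factor.**

**Theorem 4 (Common-set lower bound).** *Let $D\ge3$, let $\alpha\in(0,\frac12]$ and $\Lambda\in[\frac32,\frac D2]$ be rational, and fix a budget $Q$. There are $D$ distributions with shared mass $\alpha$, envelope $\Lambda$ and arbitrarily small token probabilities for which the following holds. After a uniformly random relabeling of the tokens, every adaptive attack making $Q$ seeded single-logprob calls obtains a common set of expected size at most*

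$$
\frac{21\,\alpha Q}{D(1+\ln\Lambda)}.
$$

(Proof in Appendix B.4.) Since the token probabilities are arbitrarily small, $\alpha_m$ is arbitrarily close to $\alpha$. Theorem 1 is therefore tight in $m$, $D$, $\alpha$ and $\Lambda$ simultaneously.

**Quadratic cost is necessary even without a common set.**

**Theorem 5 (Hidden-dimension lower bound).** *Fix a temperature, $V\ge d+2$, $D\ge d+1$ and $\eta,\delta>0$. There are random models in general position, of hidden dimensions $d$ and $d+1$ and with all logits in $[-\eta,\eta]$, that no adaptive attack making fewer than $(d+1)^2$ seeded single-logprob calls distinguishes with advantage above $\delta$.*

(Proof in Appendix B.5.) Using $d+1$ prompts and $d+2$ tokens, Lockstep distinguishes these models in $(1+o(1))(d+1)(d+2)$ expected calls as $\eta$ and $d/V$ tend to zero. The leading constant is thus sharp.

### 5.3 A Defense

**Reproducibility does not require sharing noise between different requests.** Let the provider derive the noise from a keyed pseudorandom function of the seed, the prompt and all sampling parameters. We model it as a secret random function. Identical requests still receive identical answers.

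**Proposition 6.** *Under this scheme the seed gives no advantage over independent sampling. In particular:*

*(a) If all token probabilities are at most $C/V$ and $D\ge\log_2(2V)$, obtaining a nonempty common set with probability above $1/2$ takes more than $DV/(2eC)$ calls.*

*(b) If the logits of two models differ by at most $\zeta$, distinguishing them from text with advantage $1/2$, at temperatures at least $\tau_-$, takes at least $\tau_-^2/\zeta^2$ calls.*

(Proof in Appendix B.6.) Part (a) restores the vocabulary factor. Part (b) makes a weak hidden direction polynomially expensive to detect, whereas Theorem 3 pays only a logarithm. The key must stay secret, since otherwise the attacker can search for favorable seeds offline.

## 6 Conclusion, Limitations, and Future Work

A seed shared across requests restores much of what removing the logit bias took away. It eliminates the vocabulary factor from the common-set attack, and together with the temperature it reveals the hidden dimension from text alone.

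Our results are theoretical, and we have not run the attacks on any service. They require noise that depends on the seed alone, which a closed API need not provide. Theorem 1 holds for arbitrary distributions, including quantized ones, but the rank step then faces the same rounding noise as in Ellis et al. Theorem 3 assumes exact logits and a finely adjustable temperature. Theorem 2 does not cover samplers that first sort the tokens, and Theorem 4 concerns the strict common set, without pruning of prompts. We leave open whether temperature alone gives an efficient attack when no pairs are stably ordered.

## References

- N. Alon, M. Blum, A. Fiat, S. Kannan, M. Naor, R. Ostrovsky. Matching nuts and bolts. SODA, 1994.
- O. Angel, Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.
- M.-F. Balcan, Y. Li, D. Woodruff, H. Zhang. Testing matrix rank, optimally. SODA, 2019.
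- D. Berry, R. Chen, A. Zame, D. Heath, L. Shepp. Bandit problems with infinitely many arms. Annals of Statistics, 1997.
- A. Broder. On the resemblance and containment of documents. SEQUENCES, 1997.
- N. Carlini et al. Stealing part of a production language model. ICML, 2024.
- S. Chen, X. Gong. Logit leakage through floating-point bias addition. arXiv:2610.16790, 2026.
- N. Corvelo Benz et al. Evaluation of large language models via coupled token generation. arXiv preprint, 2025.
- M. Daliri, C. Musco, A. T. Suresh. Coupling without communication and drafter-invariant speculative decoding. arXiv preprint, 2024.
- C. Ellis, S. Chaudhari, M.-Y. Wang, L. Barnes, G. Fanti, J. M. F. Moura. Black-box inference of LLM architectural properties with restrictive API access. arXiv:2607.01313, 2026.
- M. Finlayson, X. Ren, S. Swayamdipta. Logits of API-protected LLMs leak proprietary information. COLM, 2024.
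- M. Finlayson, A. Grivas, X. Ren, S. Swayamdipta. Token rankings are unforgeable language model signatures. arXiv:2606.04459, 2026.
- I. Issa, A. Wagner, S. Kamath. An operational approach to information leakage. IEEE Transactions on Information Theory, 2020.
- A. Karvonen et al. DiFR: Inference verification despite nondeterminism. arXiv:2511.20621, 2025.
- R. Ma, Y. Chen, H. Yu, A. Wang, X. Wang. Partial parameter recovery from Gemma-style architectures via black-box queries: Identifiability and limits. arXiv:2612.04026, 2026.
- F. Mächtle et al. Steganography without modification: Hidden communication via LLM seeds. arXiv:2606.09135, 2026.
- J. Morris, W. Zhao, J. Chiu, V. Shmatikov, A. Rush. Language model inversion. arXiv:2311.13647, 2023.
- A. Sankar, D. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. SIAM Journal on Matrix Analysis and Applications, 2006.

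## Appendix A: Additional Related Work

Coupling samples through shared randomness is classical. For uniform distributions on sets, (1) is MinHash (Broder, 1997). The exact agreement formula and the lower bound in Lemma 1 appear in Angel and Spinka (2019). Our analysis adds the reverse bound and its use in Lemma 2.

For LLMs, shared noise has been used in speculative decoding (Daliri et al., 2024), evaluation (Corvelo Benz et al., 2025) and verification (Karvonen et al., 2025). Mächtle et al. (2026) recover the seed from text when the model is known, which is the reverse of our task.

Abandoning a seed at its first failure is a standard rule for infinite-armed bandits (Berry et al., 1997). Appendix B.2 adapts the randomized quicksort for nuts and bolts (see Alon et al., 1994). Lemma 4 is a standard smoothed-analysis estimate (cf. Sankar et al., 2006). Slightly perturbed low-rank matrices, as in Appendix B.5, serve as hard instances for rank testing in Balcan et al. (2019).

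## Appendix B: Proofs

We omit the seed subscript when only one seed is involved.

### B.1 Proof of Theorem 1

For a nonempty set $A$ of prompts, let $\Lambda(A)=\sum_j\max_{q\in A}p_q(j)$. Let $\pi(A,i)$ be the probability that a fresh seed decodes $i$ on every prompt in $A$.

**Lemma 1.** *We have $\pi(A,i)\ge\min_{q\in A}p_q(i)/\Lambda(A)$ and $\sum_i\pi(A,i)\le1/\Lambda(A)$.*

*Proof.* The event says that $E_j>E_i\max_{q\in A}p_q(j)/p_q(i)$ for all $j\ne i$. Integrating over $E_i$ gives

$$
\frac1{\pi(A,i)}=\sum_j\max_{q\in A}\frac{p_q(j)}{p_q(i)},
$$

which implies the first claim.

For the second, assign each token $j$ to a prompt $q\in A$ that maximizes $p_q(j)$. Let $u_q$ be the $p_q$-mass of the tokens assigned to $q$, so that $\sum_qu_q=\Lambda(A)$. By the display and Cauchy–Schwarz,

$$
\frac1{\pi(A,i)}\ge\sum_q\frac{u_q}{p_q(i)}\ge\frac{\Lambda(A)^2}{\sum_qu_qp_q(i)}.
$$

Invert and sum over $i$. ∎

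Let $\pi_k$ be the probability that the first $k$ prompts of a trial agree, with $\pi_0=1$. Put $\Phi=D(1+\ln\Lambda)+\Lambda-1$.

**Lemma 2.** *For $1\le k\le D$ we have $\pi_k\le D/(k\Lambda)$. A trial makes at most $\Phi/\Lambda$ calls in expectation.*

*Proof.* *Step 1: An additive lower bound on the envelope.* Condition on the first prompt being $r$. Assign each token to a prompt in $[D]$ that maximizes its probability. Set $a_r=1$, and for $q\ne r$ set

$$
a_q=\sum_{j\text{ assigned to }q}\bigl(p_q(j)-p_r(j)\bigr)\in[0,1].
$$

Write $a(A)=\sum_{q\in A}a_q$. Then $a([D])=\Lambda$, and $\Lambda(A)\ge a(A)$ whenever $r\in A$.

*Step 2: Averaging.* All sets $A$ below have size $k$. Swapping $q$ and $r$ maps the sets containing $q$ bijectively onto those containing $r$. It does not decrease $a(A)$, because $a_q\le a_r$. Hence

$$
\binom Dk\ \ge\sum_{q:\,a_q>0}a_q\sum_{A\ni q}\frac1{a(A)}\ \ge\ \Lambda\sum_{A\ni r}\frac1{a(A)}.
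$$

There are $\binom{D-1}{k-1}$ sets containing $r$, so the average of $1/\Lambda(A)$ over them is at most $D/(k\Lambda)$. Lemma 1 now gives the first claim.

*Step 3: Summing.* Call $k+1$ is made exactly when the first $k$ answers agree. The function $f(x)=\min\{1,D/(x\Lambda)\}$ is nonincreasing, so the expected number of calls is

$$
\sum_{k=0}^{D-1}\pi_k\le1-f(D)+\int_0^Df(x)\,dx=1-\frac1\Lambda+\frac D\Lambda(1+\ln\Lambda)=\frac\Phi\Lambda.\qquad∎
$$

*Proof of Theorem 1.* While fewer than $m$ tokens have been collected, Lemma 1 shows that a trial finds a new one with probability at least $\alpha_m/\Lambda$. Trials are independent and identically distributed. By Wald's identity and Lemma 2, the next token costs at most $\Phi/\alpha_m$ calls in expectation. Sum over the $m$ tokens. The second inequality uses $\Lambda\le D$. ∎

### B.2 Proof of Theorem 2

Take a pool of $M=\lceil t^{-1}\ln(2n/\delta)\rceil$ seeds, and identify each seed with its value $U_s$. Except with probability $ne^{-tM}\le\delta/2$, every requested interval contains a seed. Condition on such a pool.

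The procedure $\mathrm{Match}(\mathcal R,\mathcal S)$ starts with all requested intervals and all seeds. If $\mathcal R$ is nonempty, it does the following.

1. Choose $I\in\mathcal R$ uniformly. With $|\mathcal S|$ calls, split $\mathcal S$ into the seeds $\mathcal S_<,\mathcal S_=,\mathcal S_>$ that lie left of, inside, and right of $I$.
2. Choose $s\in\mathcal S_=$ and compare it with every interval in $\mathcal R$. This reads the log-probabilities of the intervals containing $U_s$. The other intervals form $\mathcal R_<$ and $\mathcal R_>$, to the left and right of $U_s$.
3. Recurse on $(\mathcal R_<,\mathcal S_<\cup\mathcal S_=)$ and $(\mathcal R_>,\mathcal S_=\cup\mathcal S_>)$.

*Step 1: Correctness.* A seed inside an interval of $\mathcal R_<$ is smaller than $U_s$, so it is not in $\mathcal S_>$. The other side is symmetric. By induction, $\mathcal S$ contains every pool seed that lies in an interval of $\mathcal R$. Thus $\mathcal S_=$ is never empty, and every request is eventually read.

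*Step 2: Depth.* Intervals in $\mathcal R_<$ have a smaller right endpoint than $I$, and intervals in $\mathcal R_>$ have a larger left endpoint. Since $I$ is uniform,

$$
\mathbb E\bigl[|\mathcal R_<|^2+|\mathcal R_>|^2\bigr]\le\frac2{|\mathcal R|}\sum_{k<|\mathcal R|}k^2\le\frac23|\mathcal R|^2.
$$

So a nonempty node exists at depth $J=\lceil\log_{3/2}(2n^2/\delta)\rceil$ with probability at most $n^2(2/3)^J\le\delta/2$.

*Step 3: Cost.* Intervals at different nodes of the same depth are separated by an ancestor's chosen seed, so they are disjoint. A seed passes to both children only if it lies in the node's interval $I$. This happens at no more than one node per depth, so each seed occurs in at most $k+1$ nodes at depth $k$. Each interval occurs in at most one node per depth. The total is therefore at most $nJ+MJ^2$ calls. ∎

### B.3 Proof of Theorem 3

Call a seed *good for $(i,j)$* if every prompt decodes $i$ at $\tau_+$, decodes $j$ at $\tau_-$, and decodes no other token in between.

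**Lemma 3.** *For distinct $i,j\in\mathcal V'$, a fresh seed is good for $(i,j)$ with probability at least $\mu(i,j)\,t^2/\bar\Lambda^2$.*

*Proof.* Assume $\mu(i,j)>0$. Let $\bar p$ be the pointwise maximum of the $2D$ distributions, and put

$$
u=e^{\max_q\Delta_q(i,j)/\tau_+},\qquad v=e^{\min_q\Delta_q(i,j)/\tau_-},\qquad\lambda=\frac1t\sum_{k\ne i,j}\bar p(k).
$$

Then $1<u<v$. Consider the event

$$
uE_i<E_j<vE_i,\qquad E_k>\bar p(k)E_i/t\quad\text{for all }k\ne i,j.
$$

By the first condition, on every prompt $i$ beats $j$ at $\tau_+$ and loses to $j$ at $\tau_-$. By the second condition and $t$-flatness, $i$ beats every other token at both endpoints. Scores are affine in $\tau$, so $i$ beats those tokens on the whole window. The seed is therefore good.

The event has probability

$$
\int_0^\infty e^{-x}\bigl(e^{-ux}-e^{-vx}\bigr)e^{-\lambda x}\,dx=\frac{v-u}{(1+u+\lambda)(1+v+\lambda)}.
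$$

The numerator is at least $\ln v-\ln u=\mu(i,j)$. We also have $1\le\bar p(i)/t$ and $v\le p_{1,\tau_-}(j)/p_{1,\tau_-}(i)\le\bar p(j)/t$. Hence each factor of the denominator is at most $\bar\Lambda/t$. ∎

*Proof of Theorem 3.* *Step 1: Success probability.* Earlier columns use fewer than $2m$ tokens. At most one orientation of a pair has positive margin, so at most $2mV'\le\rho V'^2/2$ ordered pairs of positive margin in $\mathcal V'$ meet these tokens. A seed is good for at most one pair, and a seed that is good for an unused pair yields a column. By Lemma 3, each trial yields a column with probability at least $\rho(tV')^2/(2\bar\Lambda^2)$.

*Step 2: Cost.* At one of the two endpoint temperatures, the envelope $\Lambda$ satisfies $\bar\Lambda/2\le\Lambda\le\bar\Lambda$. Apply Lemma 2 at that temperature. Stage (1) of a trial costs at most $2\Phi/\Lambda\le4D(2+\ln\bar\Lambda)/\bar\Lambda$ calls in expectation. Stage (2) is reached with probability at most $\pi_D\le2/\bar\Lambda$, and costs at most $Db$ calls. The expected cost of a trial is thus at most

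$$
\frac{2D}{\bar\Lambda}\,(b+4+2\ln\bar\Lambda).
$$

Wald's identity, applied to each of the $m$ columns, gives the stated bound.

*Step 3: Correctness.* Let column $\ell$ use the pair $(i,j)$, and let $\gamma_\ell=g_i-g_j$ for its seed. The answers at the endpoints give

$$
\tau_-\gamma_\ell<\Delta_q(i,j)<\tau_+\gamma_\ell ,
$$

so $0<\gamma_\ell\le B/\tau_-$. The same reasoning shows that every bisection bracket contains the crossing point (2).

The matrix of crossing points is $\mathbf T=\boldsymbol\Delta\operatorname{diag}(1/\gamma_\ell)$, where $\boldsymbol\Delta$ is the gap matrix of the $m$ disjoint pairs. Hence $\operatorname{rank}\mathbf T\le d$ and $\sigma_d(\mathbf T)\ge\varepsilon\tau_-$. Finally,

$$
\|\hat{\mathbf T}-\mathbf T\|_{\mathrm{op}}\le\sqrt{mD}\,(\tau_+-\tau_-)2^{-b-1}<\varepsilon\tau_-/2.
$$

By Weyl's inequality, exactly $d$ singular values of $\hat{\mathbf T}$ exceed the threshold. ∎

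**Lemma 4 (Smoothed conditioning).** *Add independent $N(0,\beta^2)$ noise to every coordinate of arbitrary embeddings. Let $2d\le m\le V/2$, and let $\mathbf H$ have rows $h_q$. With probability at least $1-V^{-4}$, the resulting model is $\varepsilon$-conditioned for $\varepsilon=\beta\,\sigma_d(\mathbf H)/(BV^5\sqrt d)$.*

*Proof.* Fix $m$ disjoint pairs, and let $\mathbf A$ be the $m\times d$ matrix of their embedding differences. Its entries are independent Gaussians of variance $2\beta^2$.

Given the other columns, a column has $m-d+1$ independent Gaussian coordinates orthogonal to their span. Each has absolute value at most $\beta V^{-5}$ with probability at most $V^{-5}$. So the column is within $\beta V^{-5}$ of that span with probability at most $V^{-5(m/2+1)}$. A union bound over $d$ columns and $V^{2m}$ choices of pairs gives total probability at most $V^{-4}$.

Outside this event, $\sigma_d(\mathbf A)\ge\beta V^{-5}/\sqrt d$, because every unit vector has a coordinate of magnitude at least $1/\sqrt d$. The gap matrix is $\mathbf H\mathbf A^\top$, and the claim follows. ∎

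### B.4 Proof of Theorem 4

*Step 1: The instance.* Choose a rational $\theta\in[0,\frac12]$ such that, with $\nu=1-\alpha-\theta$,

$$
\Lambda=1+\frac\nu{D-1}+(D-1)\theta.
$$

This is possible because the right side is affine in $\theta$, is below $3/2$ at $\theta=0$, and exceeds $D/2$ at $\theta=\frac12$.

For a large, suitably divisible $K$, each $p_q$ is uniform on a support of $K$ tokens. The vocabulary consists of:

- $\alpha K$ *core* tokens, which lie in every support;
- for each $q$, $\nu K/(D-1)$ *decoy* tokens, which lie in every support except that of $q$;
- for each $q$, $\theta K$ *private* tokens, which lie only in the support of $q$.

The shared mass is $\alpha$ and the envelope is $\Lambda$. Every reported log-probability equals $-\ln K$, and the temperature has no effect.

*Step 2: Agreement probabilities.* Several prompts agree exactly when the smallest $E_i$ in the union of their supports lies in the intersection. So any $k\ge2$ prompts agree with probability

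$$
\pi_k=\frac{\alpha+\nu(D-k)/(D-1)}{1+\nu/(D-1)+(k-1)\theta},
$$

while $\pi_0=\pi_1=1$. In particular $\pi_D=\alpha/\Lambda$.

For $k\le D/2$ the numerator is at least $(\alpha+\nu)/2\ge1/4$. Since $\theta\le(\Lambda-1)/(D-1)\le\Lambda/D$, the denominator is at most $2+k\Lambda/D$. Therefore

$$
\sum_{k<D}\frac{\pi_k}{\pi_D}\ge\frac\Lambda\alpha\int_0^{D/2}\frac{dx}{4(2+x\Lambda/D)}=\frac{D\ln(1+\Lambda/4)}{4\alpha}\ge\frac{D(1+\ln\Lambda)}{20\alpha}.\tag{3}
$$

The last inequality holds at $\Lambda=1$, and comparing derivatives extends it to all $\Lambda\ge1$.

*Step 3: Labels carry no further information.* Number the seeds $1,\dots,Q$ in order of first use. Each seed partitions the prompts according to the token decoded, and these partitions are independent. Define an *ideal* API that gives distinct, uniformly random labels to all blocks of all $Q$ partitions.

Because the tokens were relabeled at random, the real and ideal APIs can be coupled to agree unless some token is decoded under two different seeds. That event has probability at most $Q^2D^2/K$. It changes the expected size of the common set by at most $Q^3D^2/K$.

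*Step 4: Counting calls in the ideal API.* We may assume that no seed–prompt pair is queried twice. Say that a call has *level $k$* if its seed has been used exactly $k$ times before, always with the same answer. Given the past, that seed's partition is conditioned only on those $k$ prompts agreeing. The call therefore preserves agreement with probability $\pi_{k+1}/\pi_k$.

For $k<D$, let $C_k$ be the number of level-$k$ calls. Let $C_D$ be the number of seeds seen to agree on all prompts, which in the ideal API is the size of the common set. Each unit of $C_{k+1}$ requires its own successful level-$k$ call, so

$$
\mathbb EC_{k+1}\le\frac{\pi_{k+1}}{\pi_k}\,\mathbb EC_k .
$$

It follows that

$$
Q\ge\sum_{k<D}\mathbb EC_k\ge\mathbb EC_D\sum_{k<D}\frac{\pi_k}{\pi_D}.
$$

With (3), this proves the bound for the ideal API with constant $20$. Taking $K$ large absorbs the error from Step 3. ∎

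### B.5 Proof of Theorem 5

Rescale so that $\tau=1$. Draw all $h_q$ and $w_i$ independently and uniformly from $[-\kappa,\kappa]^{d+1}$, and let $\omega$ denote this list of vectors. Then multiply the last coordinate of each $h_q$ by $\xi\in[0,1]$. Almost surely this is a model in general position, of dimension $d+1$ if $\xi>0$ and of dimension $d$ if $\xi=0$ (after dropping the last coordinate). We compare $\xi=0$ with a small $\xi>0$.

*Step 1: Reduction to entry queries.* All logits are at most $(d+1)\kappa^2$ in absolute value. Choose $\kappa$ so small that this is below $\eta$, and that with probability at least $1-\delta/4$ the two largest Gumbel variables of each of the first $(d+1)^2$ seeds differ by more than $2(d+1)\kappa^2$.

On that event the decoded token depends only on the seed. The attack can then be simulated by a randomized algorithm that adaptively reads fewer than $(d+1)^2$ entries of the matrix $\mathbf Y=(y_q(i))$. This changes its advantage by at most $\delta/2$. The algorithm never needs a complete row, since normalization determines the last entry.

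Call a set $\Omega$ of entries *admissible* if $|\Omega|<(d+1)^2$ and it contains no complete row. Once the algorithm's coins are fixed, the event that it reads exactly $\Omega$ and accepts depends only on $\mathbf Y_\Omega$. There are finitely many $\Omega$. So it suffices to show, for each admissible $\Omega$, that the law of $\mathbf Y_\Omega$ is continuous in total variation at $\xi=0$.

*Step 2: At $\xi=0$, the derivative of $\omega\mapsto\mathbf Y_\Omega$ is onto almost everywhere.* Work in $\mathbb R^d$, and put $\bar w_q=\sum_jp_q(j)w_j$. Almost surely, any $d$ of the $h_q$ are linearly independent. For each $q$, so are any $d$ of the vectors $w_i-\bar w_q$. Indeed, their determinant is analytic in $\omega$, and it is nonzero when $h_q=0$, the chosen $w_i$ form a basis, and the embeddings sum to zero.

Suppose $\sum_{q,i}a_{qi}\,\mathrm dy_q(i)=0$ with $a$ supported on $\Omega$. Differentiating in $h_q$ and in $w_i$ gives, respectively,

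$$
\sum_ia_{qi}(w_i-\bar w_q)=0,\qquad\sum_q\Bigl(a_{qi}-p_q(i)\sum_ja_{qj}\Bigr)h_q=0.
$$

By the first equation, each nonzero row of $a$ has at least $d+1$ nonzero entries. Since $|\Omega|<(d+1)^2$, at most $d$ rows are nonzero. Their hidden states are independent, so the second equation makes row $q$ a multiple of $p_q$. But $p_q$ is positive and each row of $a$ contains a zero. Hence $a=0$.

*Step 3: Continuity.* By Step 2, near almost every $\omega$ we can append coordinates of $\omega$ to $\mathbf Y_\Omega$ to obtain a map $\Psi_\xi$ whose derivative is invertible at $\xi=0$. This map is jointly smooth in $(\xi,\omega)$. On a neighborhood of any sufficiently small closed ball about that point, it is therefore a diffeomorphism for all small $\xi$.

By the change-of-variables formula, the image under $\Psi_\xi$ of Lebesgue measure on the ball has a density that converges almost everywhere, as $\xi\to0$, to the density for $\Psi_0$. By Scheffé's lemma the convergence holds in total variation, and discarding the appended coordinates preserves it. By Vitali's covering theorem, finitely many disjoint such balls cover all but an arbitrarily small part of the parameter cube. This proves the required continuity.

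Choose $\xi>0$ so that the total variation distances, summed over admissible $\Omega$, are at most $\delta/2$. ∎

### B.6 Proof of Proposition 6

A new request receives fresh noise, and a repeated request repeats its answer. The seeded API can therefore be simulated by an unseeded API and a cache.

(a) A common token must be decoded at least $D$ times. Each new request decodes a given token with conditional probability at most $C/V$. For $Q\le DV/(2eC)$, the probability of a nonempty common set is thus at most

$$
V\binom QD\Bigl(\frac CV\Bigr)^D\le V\Bigl(\frac{eCQ}{DV}\Bigr)^D\le V2^{-D}\le\frac12 .
$$

(b) On any request, the two distributions satisfy $p'\propto p\,e^f$ with $|f|\le\zeta/\tau_-$. Hoeffding's lemma gives

$$
\mathrm{KL}(p\,\|\,p')=\ln\mathbb E_pe^f-\mathbb E_pf\le\frac{\zeta^2}{2\tau_-^2}.
$$

By the chain rule and Pinsker's inequality, the advantage after $Q$ calls is at most $\zeta\sqrt Q/(2\tau_-)$. This reaches $1/2$ only if $Q\ge\tau_-^2/\zeta^2$. ∎
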